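\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cP}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\suf}[1]{\langle #1\rangle}

\title{MMS Allocation for Additive Chores\\ with $n^{1/4}\,\mathrm{polylog}(m)$ Disposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that divides indivisible tasks among workers cannot always assign every task and keep every worker within her maximin share (MMS). We study how many tasks it has to leave unassigned. For $n$ agents with nonnegative additive costs over $m$ chores, we prove that $O(n^{1/4}\log^C m)$ disposals suffice for exact MMS, where $C$ is an absolute constant. Ma and Wu (2026) proved a bound of $n-3$ and asked how far it can be reduced. Unlike theirs, our bound depends on $m$, but it is $n^{1/4+o(1)}$ whenever $m\le 2^{n^{o(1)}}$. We also prove that $O(\varepsilon^{-1}\log^C m)$ disposals suffice if each agent may exceed her MMS by an $\varepsilon$ fraction of her most costly chore. Both results are existential.
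\end{abstract}

\section{Introduction}

Online platforms routinely split batches of work, such as reviews to write or reports to check, among people who disagree about how hard each task is. A platform may wish to promise every participant a limit on her workload. Since tasks cannot be divided, keeping all of these promises may force it to postpone or outsource part of the batch. The number of tasks treated in this way measures the cost of the promise.

The standard limit in fair division is the \emph{maximin share} (MMS) of Budish~\cite{budish}. For chores, it is the cost of an agent's worst bundle when she herself splits the chores into $n$ bundles as evenly as she can. Even with additive costs, there may be no complete allocation that keeps all agents within their shares~\cite{aziz}.

One response is to enlarge the shares. A factor of $13/11$ always suffices~\cite{huang}. As $n$ grows, the best factor tends to $1$~\cite{lin-eps}, although it is at least $1+\Omega(1/\log n)$~\cite{fg-lower}. Such results say little about the number of tasks that fail to fit, since a small fraction of a share may consist of many chores.

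Another response is to keep the shares and discard chores. Barman et al.~\cite{barman} introduced this model and showed that $2m/11+n$ of the $m$ chores are enough under additive costs. Ma and Wu~\cite{mawu} reduced this to $n-3$ for $n\ge4$, which is optimal for four agents, and left open how much further one can go. Lin et al.~\cite{lin-sub} then obtained a sublinear number of disposals. We consider the following question.
\begin{quote}
\emph{How slowly can the number of disposals grow with the number of agents?}
\end{quote}

\subsection{Our Results}

We show that it grows at most like the fourth root of $n$, up to a polylogarithmic factor in $m$.

\begin{theorem*}[Main result]
There is an absolute constant $C$ such that every instance with $n$ agents, $m\ge2$ chores and nonnegative additive costs has an MMS allocation with $O(n^{1/4}\log^C m)$ disposals. If every agent may exceed her MMS by $\varepsilon\in(0,1]$ times the cost of her most costly chore, then $O(\varepsilon^{-1}\log^C m)$ disposals suffice.
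\end{theorem*}

To our knowledge, the exponent $1/4$ is new. The first bound is $n^{1/4+o(1)}$ for $m\le2^{n^{o(1)}}$. It does not supersede bounds that are independent of $m$ when $m$ is exponentially large, and we make no claim about running time.

Our starting point is a structural lemma of Ma and Wu~\cite[Lemma~4.1]{mawu}: when there is enough slack, a set of chores can fail to be packable only for a counting reason. We prove a fractional statement of this kind for much smaller slack. A fractional bundle can be rounded with slack $2/b$ unless its costs lie close to the multiples of $1/\xi$ for some \emph{frequency} $\xi\le b$. Agents with large frequencies are therefore cheap to serve. Agents with small frequencies either gain enough from trading chores to pay for their slack, or have similar costs. In the latter case their costs cluster around few values, and we can round their bundles jointly while giving slack to only a few of them. We bound the number of values in two ways, and the exponent $1/4$ comes from combining the resulting estimates.

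Several of our tools have a long history. Repeated geometric grouping is due to Karmarkar and Karp~\cite{kk}, and partial coloring to Beck~\cite{beck}. Rothvoss~\cite{rothvoss} applied partial coloring to bin packing and glued copies of an item into larger ones, a device that we also use. Fourier analysis is a classical approach to dense subset sums~\cite{galil}. Our choice of the agents who receive slack uses a leave-one-out argument, as in the sampling of matrix rows~\cite{cohen}.

\subsection{Further Related Work}

For goods, the counterpart of discarding is copying. Akrami et al.~\cite{akrami} showed that $n-2$ copies suffice under additive valuations, and Ma and Wu~\cite{mawu} lowered this to $n-3$ for $n\ge4$. Farhat~\cite{farhat} proved that $\Omega(\log^* n)$ copies can be necessary, and that $O(\log n)$ suffice when all agents have MMS partitions into triples.

One may also excuse agents instead of items. For goods, Ezra and Garbuz~\cite{ezra} showed that almost all agents can receive their MMS, and Feige and Grinberg~\cite{fg} reduced the number of exceptions to $O(\log^2 n)$. As in the latter work, we start from a uniformly random bundle of each agent's MMS partition and control prefix sums while rounding. The additional difficulty here is that giving up a single bundle may discard arbitrarily many chores.

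\section{Preliminaries}

An instance has a set $N=[n]$ of agents and a set $M$ of $m$ chores. Each agent $i$ has a nonnegative additive cost function $c_i$. An allocation $(X_1,\dots,X_n)$ consists of disjoint subsets of $M$, and the chores in none of them are its \emph{disposals}.

\begin{definition}[MMS]
The maximin share $\mu_i$ of agent $i$ is the minimum of $\max_j c_i(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $M$. An allocation is MMS if $c_i(X_i)\le\mu_i$ for all $i$.
\end{definition}

If $m\le n$, giving each agent at most one chore is MMS. If $m$ is bounded, we may discard everything. We therefore assume that $m>n$ and that $m$ is sufficiently large. We also assume that all costs are positive. This loses nothing, because we can add $\gamma>0$ to every cost and let $\gamma\to0$, and there are finitely many allocations.

Fix a sufficiently large constant $C_0$, and put
\[
\ell=\lceil C_0\log m\rceil,\qquad L=\ell^3,\qquad \alpha=1/400.
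\]
The notation $\Ot(\cdot)$ hides a fixed power of $\ell$. For a real number $a$, we write $\|a\|$ for its distance to the nearest integer.

We sort the costs of each agent separately, so that $c_i(e)$ denotes her $e$-th largest cost, and we call $e$ a \emph{rank}. For a vector $x$ indexed by ranks, let
\[
x[k]=\sum_{e\le k}x(e),\qquad x\suf{k}=\sum_{e>k}x(e),\qquad |x|_1=\sum_e|x(e)|.
\]
We write $x\succeq y$ if $x[k]\ge y[k]$ for all $k$, whereas $x\ge y$ is coordinatewise. Let $\delta$ be the unit vector of the first rank. By summation by parts, $x\succeq y$ implies $c_i\cdot x\ge c_i\cdot y$. Likewise, if all prefix sums of $x$ and $y$ differ by at most $1$, then $|c_i\cdot x-c_i\cdot y|\le c_i(1)$.

\begin{definition}[Pattern]
A \emph{pattern} is a nonnegative integer vector. We denote by $\cP_i(\beta)$ the convex hull of the patterns $z$ with $c_i\cdot z\le\beta$.
\end{definition}

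A pattern may repeat a rank, and different patterns may overlap. The usual reduction to ordered instances~\cite{bl} shows that only prefix sums matter.

\begin{lemma}\label{lem:realize}
Let $D\ge0$ be an integer, and let $z_1,\dots,z_n$ be patterns with $\sum_i z_i+D\delta\succeq\mathbf 1$. Then some allocation with at most $D$ disposals satisfies $c_i(X_i)\le c_i\cdot z_i$ for all $i$.
\end{lemma}
\begin{proof}
List the ranks occurring in the patterns, with multiplicity, in nondecreasing order. For $j\le m-D$, the $j$-th entry is at most $j+D$. For $j=m-D,\dots,1$, let the owner of the $j$-th entry pick her cheapest remaining chore. There are $j+D$ chores left at that moment, so her pick costs at most her $(j+D)$-th largest cost, and hence at most the cost of the entry.
\end{proof}

We also need three standard rounding facts. The third is in the style of Shmoys and Tardos~\cite{st}.

\begin{lemma}\label{lem:basic}
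Let $y$ and $a_i$ $(i\in A)$ be nonnegative vectors, where $A\subseteq N$.
\begin{enumerate}
\item[(a)] Some pattern $z$ satisfies $z+\delta\succeq y\succeq z$.
\item[(b)] For every agent $i$, we have $y\in\cP_i(c_i\cdot y+c_i(1))$.
\item[(c)] There are patterns $Z_i$ $(i\in A)$ with $\sum_iZ_i+\delta\succeq\sum_ia_i$, with $\sum_ic_i\cdot(Z_i-a_i)\le0$, and with $|c_i\cdot(Z_i-a_i)|\le c_i(1)$ for each $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $z$ by $z[k]=\lfloor y[k]+\theta\rfloor$. Taking $\theta=0$ gives (a). Taking $\theta$ uniformly from $[0,1)$ gives a random pattern with mean $y$, which proves (b).

For (c), minimize $\sum_ic_i\cdot Z_i$ over nonnegative vectors subject to
\[
\lfloor a_i[k]\rfloor\le Z_i[k]\le\lceil a_i[k]\rceil,\qquad \sum_iZ_i[k]\ge\Big\lfloor\sum_ia_i[k]\Big\rfloor
\]
for all $i$ and $k$. The vectors $a_i$ are feasible. The constraints form two laminar families on the pairs $(i,e)$, and the incidence matrix of a union of two laminar families is totally unimodular~\cite[Theorem~41.11]{schrijver}. Thus there is an integral optimum.
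\end{proof}

\section{Allocation Framework}

In this section, we state the main theorem and develop a procedure that turns fractional bundles into patterns.

\begin{theorem}\label{thm:main}
For every instance with nonnegative additive costs and every $\varepsilon\in[0,1]$, there is an allocation with $\Ot(\min\{n^{1/4},1/\varepsilon\})$ disposals in which $c_i(X_i)\le\mu_i+\varepsilon c_i(1)$ for all $i$. Here $1/0=\infty$.
\end{theorem}

\paragraph{A common currency.}
We first arrange for all agents to agree on the cost of one vector $u$. They can then settle changes in cost by exchanging multiples of $u$.

\begin{definition}[Normalized Instance]
A \emph{normalized instance} consists of a set $N'$ of at most $n$ agents with positive nonincreasing costs on at most $m$ ranks, a constant vector $u$, a number $T\in[1/4,2m]$, and budgets $\bar\beta_i$, such that
\[
1/2<c_i(1)\le1,\qquad c_i\cdot u=1,\qquad Tu\in\cP_i(\bar\beta_i)\qquad(i\in N').
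\]
\end{definition}

\begin{proposition}\label{prop:core}
For every $\varepsilon\in[0,1]$, there is a number $\Delta=\Ot(\min\{n^{1/4},1/\varepsilon\})$, with $\Delta\ge1$, such that every normalized instance has patterns $z_i$ satisfying $c_i\cdot z_i\le\bar\beta_i+\varepsilon/2$ and
\[
\sum_{i\in N'}z_i+\Delta(\delta+u)\succeq|N'|\,Tu.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:core}]
We serve the agents in rounds. Let $R$ be the set of unserved agents. It suffices to find a set $N'\subseteq R$ with $|N'|\ge|R|/\ell$, and patterns of cost at most $\mu_i+\varepsilon c_i(1)$, such that
\begin{equation}\label{eq:round}
\sum_{i\in N'}z_i+O(\ell\Delta)\,\delta\succeq\frac{|N'|}{n}\mathbf 1.
\end{equation}
Indeed, there are then at most $\ell^2$ rounds, and we can sum~\eqref{eq:round} and apply Lemma~\ref{lem:realize}.

Let $k=\lceil4\ell\Delta n/|R|\rceil$. If $k\ge m$, take $N'=R$ and $z_i=0$. Otherwise, let $x$ equal $1/n$ on the ranks above $k$ and $0$ elsewhere. The ratios $c_i(k+1)/(c_i\cdot x)$ lie in $[n/m,n]$. Hence, for some $\tau\ge n/m$, the set $N'$ of agents in $R$ with ratio in $(\tau/2,\tau]$ has size at least $|R|/\ell$. Put $u=\tau x$, and scale the costs of these agents so that $c_i\cdot u=1$. Then $1/2<c_i(k+1)\le1$.

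For $e>k$, let $q_e=\lfloor c_i(k+1)/c_i(e)\rfloor$, so that $q_e\ge1/(4c_i(e))$. A \emph{filler} is the random pattern that consists of $q_e$ copies of $e$ with probability $u(e)/(4q_e)$, and is zero with the remaining probability. These probabilities sum to at most $c_i\cdot u=1$. A filler has mean $u/4$ and always costs at most $c_i(k+1)\le\mu_i$.

Now take a uniformly random bundle of an MMS partition of agent $i$, and replace each of its ranks $e\le k$ by an independent filler. The result costs at most $\mu_i$ and has mean $x+\frac{k}{4n}u$. Consequently $Tu\in\cP_i(\mu_i)$ for $T=\max\{\frac14,\frac1\tau+\frac{k}{4n}\}\le2m$, and the ranks above $k$ form a normalized instance with budgets $\mu_i$. Proposition~\ref{prop:core} gives patterns of cost at most $\mu_i+\varepsilon/2\le\mu_i+\varepsilon c_i(1)$ with
\[
\sum_{i\in N'}z_i+\Delta\delta\succeq|N'|x+\Big(\frac{|N'|k}{4n}-\Delta\Big)u\succeq|N'|x.
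\]
Adding $|N'|k/n\le4\ell\Delta+1$ further copies of $\delta$ proves~\eqref{eq:round}.
\end{proof}

\paragraph{The procedure.}
From now on, fix a normalized instance. Each agent holds a pattern, which is initially zero. While she is \emph{active}, she also has a remaining budget $\beta_i$, a \emph{plan} $y_i\in\cP_i(\beta_i)$, a \emph{size} $S_i$, and a \emph{weight} $\Lambda_i$. Initially,
\[
y_i=Tu,\qquad\beta_i=\min\{\bar\beta_i,T+1\},\qquad S_i=T,\qquad\Lambda_i=1,
\]
which is valid by Lemma~\ref{lem:basic}(b). An active agent can \emph{advance} in three ways.
\begin{itemize}
\item \emph{Finish.} She adds a pattern of cost at most $\beta_i$ to what she holds and becomes inactive.
\item \emph{Defer.} Her weight doubles, and her plan becomes some $y_i'\in\cP_i(\beta_i)$ with $(1-1/\ell)y_i\le y_i'\le2y_i$. Each deferral will be paired with a distinct finishing agent of the same weight.
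\item \emph{Shrink} (only if $S_i\ge100$). She adds a pattern $Z_i$ to what she holds, and her size is divided by $4$. Her new plan is $y_i'=y_i/4+\theta_iu$ for some $\theta_i\in[0,2]$. Her new budget $\beta_i'$ satisfies $y_i'\in\cP_i(\beta_i')$ and $\beta_i'\le\min\{\beta_i-c_i\cdot Z_i,\ c_i\cdot y_i'+1\}$.
\end{itemize}
These rules never exceed an original budget. The pairing keeps the total weight of the active agents at most $n$, so no agent defers more than $\log_2n\le\ell/2$ times. Induction on the advances now gives
\begin{equation}\label{eq:inv}
S_i\ge\tfrac14,\qquad\tfrac12S_iu\le y_i\le\Lambda_i(S_i+4)u,\qquad c_i\cdot y_i\le\beta_i\le S_i+4.
\end{equation}
In particular, $\alpha\beta_i\le S_i/20$. The entries of $u$ are below $2$, so $|y_i|_1\le m^4$. Every agent advances fewer than $\ell$ times.

The \emph{total} is the sum of all held patterns and all plans. A change has \emph{loss} at most $\lambda\ge0$ if
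\[
\text{new total}+\lambda(\delta+u)\succeq\text{old total}.
\]
Our task is to finish all agents with a small sum of losses.

\paragraph{The slack needed to shrink.}
If all costs are multiples of $1/b$, then a plan may need a budget that exceeds its cost by almost $1/b$. The next lemma shows that an approximate version of this example is the only obstacle. We use the Erd\H{o}s--Tur\'an inequality~\cite[Chapter~1]{montgomery}: for a random variable $W$, an arc $I\subseteq\mathbb R/\mathbb Z$, and an integer $J\ge1$,
\[
\big|\Pr[W\bmod1\in I]-|I|\big|\le\frac1{J+1}+3\sum_{j=1}^J\frac{|\mathbb E\exp(2\pi\mathrm i jW)|}{j}.
\]

\begin{lemma}\label{lem:flat}
Let $y\ge0$ with $|y|_1\le m^4$, and let $1\le b\le m$. If $\sum_ey(e)\|\xi c_i(e)\|\ge L$ for every $\xi\in[1,b]$, then $y\in\cP_i(c_i\cdot y+2/b)$.
\end{lemma}
\begin{proof}
Write $c=c_i$. By the separation theorem, it suffices to find, for every real vector $\varphi$, a pattern $z$ with $c\cdot z\le c\cdot y+2/b$ and $\varphi\cdot z\ge\varphi\cdot y$. Let $e^*$ maximize $\varphi(e)/c(e)$, and let $\rho$ be the maximum. If $\rho\le0$, take $z=0$. Otherwise, put $\psi=\rho c-\varphi\ge0$ and $a=c(e^*)$. We will find a pattern $Z$ with
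\begin{equation}\label{eq:target}
c\cdot Z\le c\cdot y,\qquad\psi\cdot Z\le\psi\cdot y,\qquad c\cdot Z-c\cdot y\in[0,2/b]+a\mathbb Z.
\end{equation}
Adding copies of $e^*$ to $Z$ then gives a pattern $z$ with $c\cdot z-c\cdot y\in[0,2/b]$. Since $\psi(e^*)=0$, it satisfies $\varphi\cdot z=\rho\,c\cdot z-\psi\cdot Z\ge\varphi\cdot y$.

If $a\le2/b$, then $Z=0$ satisfies~\eqref{eq:target}. Assume that $a>2/b$, and define
\[
\omega(e)=\frac{c(e)}{c\cdot y}+\frac{\psi(e)}{\psi\cdot y}+\frac1{|y|_1},
\]
omitting the middle term if $\psi\cdot y=0$. Thus $\omega\cdot y\le3$. Call a pair $(e,q)$ \emph{allowed} if $q\in\{1,2,4,\dots\}$ and $q\,\omega(e)\le1/\ell$. Each rank belongs to at most $\ell$ allowed pairs. For every allowed pair, independently take a Poisson number of blocks with mean $y(e)/(12\ell q)$, each block consisting of $q$ copies of $e$. Let $Z$ be the sum of all blocks.

We have $\mathbb E[\omega\cdot Z]\le1/4$, and each block contributes at most $1$ to $\ell\,\omega\cdot Z$. Since $\exp(s)-1\le2s$ on $[0,1]$, we get $\mathbb E\exp(\ell\,\omega\cdot Z)\le\exp(\ell/2)$. Hence $\omega\cdot Z\le1$ except with probability $\exp(-\ell/2)$. As $Z$ is supported where $y$ is positive, this event implies the first two conditions in~\eqref{eq:target}.

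Next, fix $\xi\in[1,b]$. The ranks with $\|\xi c(e)\|<\ell\omega(e)$ contribute at most $3\ell$ to the sum in the hypothesis. For each other rank, choose a power of two $q$ with $1/4<q\|\xi c(e)\|\le1/2$. This pair is allowed, and $\cos(2\pi\xi qc(e))\le0$. Therefore
\[
|\mathbb E\exp(2\pi\mathrm i\xi\,c\cdot Z)|
=\exp\Big(-\sum_{(e,q)}\frac{y(e)}{12\ell q}\big(1-\cos(2\pi\xi qc(e))\big)\Big)
\le\exp\Big(-\frac{L-3\ell}{6\ell}\Big)\le\exp(-\ell).
\]
Apply the Erd\H{o}s--Tur\'an inequality to $W=c\cdot Z/a$ with $J=\lfloor ab\rfloor\le m$. The numbers $j/a$ for $j\in[J]$ lie in $[1,b]$, and the third condition in~\eqref{eq:target} describes an arc of length $2/(ab)\ge2/(J+1)$. That condition thus holds with probability at least $1/(m+1)-3m\exp(-\ell)>\exp(-\ell/2)$. So some outcome satisfies all three conditions.
\end{proof}

\begin{definition}[Frequency and Class]
The \emph{frequency} $\xi_i$ of an active agent is the least $\xi\ge1$ with $\sum_ey_i(e)\|\xi c_i(e)\|\le4L$, or $\infty$ if there is none. Let $b_i$ be the largest power of two not exceeding $\min\{\xi_i,m\}$. A \emph{class} consists of all active agents with a given triple $(S_i,\Lambda_i,b_i)=(S,\Lambda,b)$.
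\end{defin_placeholder}

There are at most $\ell^3$ classes. If $S<100$, then $b=1$ by~\eqref{eq:inv}. The next lemma advances agents whose plans have been perturbed and may no longer lie in $\cP_i(\beta_i)$.

\begin{lemma}\label{lem:release}
Let $A$ be a subset of a class $(S,\Lambda,b)$. Suppose that, in the total, the plan $y_i$ of each $i\in A$ has been replaced by a vector $x_i\ge\frac25y_i$ with $c_i\cdot x_i\le\beta_i+d_i$ and $d_i\le S/20$. If $S\ge100$, all agents in $A$ can shrink with loss at most
\[
1+\max\Big\{0,\sum_{i\in A}(d_i+2/b)\Big\}.
\]
If $S<100$, they can all finish with loss at most $5|A|$.
\end{lemma}
\begin{proof}
If $S<100$, then $x_i-d_iu$ is nonnegative and costs at most $\beta_i$. We round it by Lemma~\ref{lem:basic}(a), and the claim follows from $d_i\le5$.

Let $S\ge100$, and put $w=\min\{1,2/b\}$ and $a_i=x_i-y_i/4-(d_i+w+1)u$. Since $x_i-y_i/4\ge\frac{3}{40}Su$, we have $a_i\ge0$. Take patterns $Z_i$ from Lemma~\ref{lem:basic}(c), and set
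\[
\theta_i=1-c_i\cdot(Z_i-a_i)\in[0,2],\qquad y_i'=y_i/4+\theta_iu,\qquad\beta_i'=c_i\cdot y_i'+w.
\]
Then $c_i\cdot Z_i+\beta_i'=c_i\cdot x_i-d_i\le\beta_i$. If $b\le2$, Lemma~\ref{lem:basic}(b) gives $y_i'\in\cP_i(\beta_i')$. If $b\ge4$, the definition of $\xi_i$ and continuity give $\sum_ey_i(e)\|\xi c_i(e)\|\ge4L$ on $[1,b]$. As $y_i'\ge y_i/4$, the same conclusion follows from Lemma~\ref{lem:flat}. Finally, $\sum_i\theta_i\ge|A|$, so
\[
\sum_{i\in A}(Z_i+y_i')+\delta\succeq\sum_{i\in A}x_i-\sum_{i\in A}(d_i+w)u.\qedhere
\]
\end{proof}

\paragraph{Rounding many agents at once.}
Shrinking a whole class of $t$ agents loses $O(1+t/b)$. We can do better when their costs are concentrated near a few values.

\begin{definition}[$(K,\sigma)$-Clustered]
For a finite set $F\subset\mathbb R$, the \emph{spread} of a vector $x\ge0$ for agent $i$ is $\sigma_i(x,F)=\sum_ex(e)\dist(c_i(e),F)$. A set of active agents is \emph{$(K,\sigma)$-clustered} if some set $F$ of at most $K$ values satisfies $\sigma_i(y_i,F)\le\sigma$ for all of them.
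\end{definition}

We will color every rank by the value of $F$ nearest to its cost. Different agents may color a rank differently. The following lemma lets many agents make a binary choice, while a few \emph{absorbers} compensate for the error within each color.

\begin{lemma}\label{lem:balance}
Consider $t\ge2K\ell^3$ agents. Each has vectors $x_i,v_i$ with $-x_i\le v_i\le x_i$ and $|x_i|_1\le m^5$, and a coloring of the ranks from a common set of $K$ colors. Then there are a set $A$ of $K\ell^3$ absorbers, vectors $\tilde x_i$ for $i\in A$, and signs $s_i\in\{-1,0,1\}$ for $i\notin A$, such that
\begin{enumerate}
\item[(a)] $(1-\alpha)x_i\le\tilde x_i\le(1+\alpha)x_i$ for $i\in A$, and the absorbers' combined mass in each color is the same under $\tilde x$ as under $x$;
\item[(b)] at least $t/16$ signs are nonzero, and $\sum_is_i=0$;
\item[(c)] $\sum_{i\in A}\tilde x_i+\sum_{i\notin A}s_iv_i+\delta\succeq\sum_{i\in A}x_i$.
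\end{enumerate}
\end{lemma}
\begin{proof}
Let $x_{i,f}$ and $v_{i,f}$ be the restrictions to the ranks that agent $i$ colors $f$. Put $\eta=1/(2K)$. For a set $A$, let $Y_f=\sum_{j\in A}x_{j,f}$, and for $i\notin A$ define
\[
\lambda(i,A)=\sum_{f,e}\left(\frac{x_{i,f}(e)}{\eta+(Y_f+x_{i,f})[e]}+\frac{x_{i,f}(e)}{\eta+(Y_f+x_{i,f})\suf{e-1}}\right).
\]
Every nonnegative vector $Y$ satisfies $\sum_eY(e)/(\eta+Y[e])\le\ln(1+|Y|_1/\eta)$, and likewise for suffixes. Hence $\sum_{i\in B}\lambda(i,B\setminus\{i\})\le K\ell$ for every set $B$ of agents. Average this over all sets $B$ of size $K\ell^3+1$. We obtain a set $A$ of size $K\ell^3$ for which the mean of $\lambda(i,A)$ over $i\notin A$ is at most $\ell^{-2}$. The set $U$ of agents $i\notin A$ with $\lambda(i,A)\le2\ell^{-2}$ then has size at least $t/4$.

For $i\in U$ and every $k$, we have
\[
\frac{x_{i,f}[k]}{\eta+Y_f[k]+x_{i,f}[k]}\le\lambda(i,A)\le\frac12.
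\]
Thus $x_{i,f}[k]\le\eta+Y_f[k]$, and the same holds for suffixes. Removing $x_{i,f}$ from the denominators of $\lambda(i,A)$ therefore at most doubles it. With $X_f=\sum_{i\in U}x_{i,f}$, the numbers
\[
\omega_f(e)=\frac{X_f(e)}{\eta+Y_f[e]}+\frac{X_f(e)}{\eta+Y_f\suf{e-1}}
\]
consequently sum to at most $4|U|/\ell^2$ over all $f$ and $e$. For each $f$, split the indices $k=0,1,\dots$ into the intervals on which $\lfloor\omega_f[k]/\alpha\rfloor$ is constant, and mark both ends of every interval. Over all colors, there are at most $2K+8|U|/(\alpha\ell^2)=O(|U|/\ell^2)$ marks.

For $s\in\{0,1\}^U$, record $\sum_is_i$ exactly, and record $\sum_is_iv_{i,f}[k]$ rounded down to a multiple of $\eta$ for every mark $(f,k)$. Each entry has at most $2^\ell$ possible values, so there are at most $2^{|U|/10}$ records. Some record is shared by $2^{0.9|U|}$ vectors. A Hamming ball of radius $|U|/4$ has fewer than $2^{0.82|U|}$ points, so two of these vectors differ in at least $|U|/4$ coordinates. Let $s$ be their difference, extended by zero outside $U$. It satisfies (b).

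The error $E_f=\sum_is_iv_{i,f}$ has $|E_f[k]|\le\eta$ at the marks of $f$. Let $k$ lie in an interval with ends $k_0\le k_1$. The numbers $\omega_f(e)$ with $k_0<e\le k_1$ sum to at most $\alpha$, and so
\[
\sum_{k_0<e\le k}X_f(e)\le\alpha(\eta+Y_f[k]),\qquad\sum_{k<e\le k_1}X_f(e)\le\alpha(\eta+Y_f\suf{k}).
\]
Comparing $k$ with each end gives $|E_f[k]|\le2\eta+\alpha\min\{Y_f[k],Y_f\suf{k}\}$. Define $\tilde Y_f$ by
\[
\tilde Y_f[k]=Y_f[k]+\alpha\min\{Y_f[k],Y_f\suf{k}\}.
\]
It has the same mass as $Y_f$, and $|\tilde Y_f(e)-Y_f(e)|\le\alpha Y_f(e)$. Divide $\tilde Y_f(e)$ among the absorbers in proportion to $x_{i,f}(e)$. This defines vectors $\tilde x_i$ satisfying (a). Summing $\tilde Y_f+E_f+2\eta\delta\succeq Y_f$ over the colors proves (c).
\end{proof}

\begin{lemma}\label{lem:clustered}
If a subset of a class $(S,\Lambda,b)$ is $(K,\sigma)$-clustered, then all of its agents can advance with loss $\Ot(1+K\sigma+K/b)$.
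\end{lemma}
\begin{proof}
Fix the set $F$, and color each rank, for each agent, by a value of $F$ nearest to its cost. Write $y_i$ as the mean of a random pattern of cost at most $\beta_i$. Call a pattern $z$ \emph{good} if $\sigma_i(z,F)\le4\ell\sigma$ and $|z|_1\le m^5$. By Markov's inequality, the random pattern is good with probability at least $1-1/(2\ell)$. Let $g_i$ be its mean conditioned on being good, and put $y_i'=2y_i-g_i$. Then $y_i'\in\cP_i(\beta_i)$ and $(1-1/\ell)y_i\le y_i'\le2y_i$, so agent $i$ may defer to $y_i'$.

By Carath\'eodory's theorem, $g_i$ is a convex combination of $m+1$ good patterns. Rounding the coefficients gives a list of $2^\ell$ good patterns whose average is within $1/m$ of $g_i$ in the norm $|\cdot|_1$. We build a complete binary tree of depth $\ell+1$ for agent $i$. The nodes at depth $\ell$ correspond to the patterns $z$ in her list, and the two children of such a node are labeled $z$ and $y_i'$. Every internal node is labeled with the average of its children. Each internal label $x$ satisfies
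\[
x\ge y_i'/2,\qquad c_i\cdot x\le\beta_i,\qquad\sigma_i(x,F)\le3\ell\sigma,\qquad|x|_1\le m^5,
\]
and its children have the form $x\pm v$ with $-x\le v\le x$. Replacing all plans in the total by the labels of the roots has loss at most $1$.

We move the agents down their trees one depth at a time. While at least $2K\ell^3$ agents remain at the current depth, apply Lemma~\ref{lem:balance} to them. Agents with nonzero signs move to the corresponding child, and the absorbers leave their trees with the vectors $\tilde x_i$. When fewer agents remain, they all leave as absorbers with $\tilde x_i=x_i$. Each depth takes $O(\ell)$ applications of loss at most $1$, so there are $\Ot(K)$ absorbers altogether.

At the last depth, let the sign $+1$ stand for $z$ and $-1$ for $y_i'$. Agents who reach a leaf then finish or defer. By Lemma~\ref{lem:balance}(b), equally many do each.

It remains to advance the absorbers. Each has $\tilde x_i\ge\frac25y_i$ and $c_i\cdot\tilde x_i\le\beta_i+d_i$, where $d_i=c_i\cdot(\tilde x_i-x_i)\le\alpha\beta_i\le S/20$. Their combined mass in each color has not changed. Thus $\sum_id_i$ stays the same if we subtract from every cost the value of its color, which gives
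\[
\sum_id_i\le\alpha\sum_i\sigma_i(x_i,F)=\Ot(K\sigma).
\]
Lemma~\ref{lem:release} completes the proof.
\end{proof}

\section{Existence of Clustered Sets}\label{sec:clusters}

\paragraph{Overview.}
Fix a class $(S,\Lambda,b)$ with $t$ agents. Throughout this section, until the final proof, assume that $S\ge100$ and $b\le m/2$. Then $b\le\xi_i<2b$ for each of its agents. The set
\[
F_i=\{0,1/\xi_i,2/\xi_i,\dots,\lceil\xi_i\rceil/\xi_i\}
\]
has $O(b)$ values and satisfies $\sigma_i(y_i,F_i)\le4L/b$. We need one small set of values that works for many agents. Unless trading pays for shrinking the whole class, half of the agents have nearly the same costs on $u$. These costs have a smallest frequency $\zeta$. If $\zeta$ is large, there is room for only a few different frequencies below $2b$. If $\zeta$ is small, the costs stay close to a short list of values, and the sets $F_i$ of a few agents account for most of the deviations.

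\medskip

For each rank $e$, let $p(e)$ be a median of the costs $c_i(e)$ in the class, weighted by $y_i(e)$. Call an agent \emph{typical} if
\[
\sum_ey_i(e)\,|c_i(e)-p(e)|\le1600/b.
\]

\begin{lemma}\label{lem:trade}
Either at least $t/2$ agents are typical, or the whole class can shrink with loss at most~$1$.
\end{lemma}
\begin{proof}
Multiply $y_i(e)$ by $1-\alpha$ if $c_i(e)>p(e)$, and by $1+\alpha$ if $c_i(e)<p(e)$. Since $p(e)$ is a weighted median, we can choose factors in $[1-\alpha,1+\alpha]$ for the other agents so that the resulting vectors $x_i$ satisfy $\sum_ix_i=\sum_iy_i$. Put $d_i=c_i\cdot(x_i-y_i)\le S/20$. If fewer than $t/2$ agents are typical, then
\[
\sum_id_i=-\alpha\sum_{i,e}y_i(e)\,|c_i(e)-p(e)|\le-2t/b,
\]
and Lemma~\ref{lem:release} applies with loss at most $1$.
\end{proof}

Suppose now that at least $t/2$ agents are typical, and fix one of them, $r$. Let $h=Su/2$. By~\eqref{eq:inv}, we have $h\le y_i\le4\Lambda h$. Hence every typical agent $i$ satisfies
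\begin{equation}\label{eq:close}
\sum_eh(e)\,|c_i(e)-c_r(e)|\le3200/b.
\end{equation}
Define $\Phi(\xi)=\sum_eh(e)\|\xi c_r(e)\|$. This function is continuous, even and subadditive. By~\eqref{eq:close}, every typical agent has $\Phi(\xi_i)\le4L+6400\le5L$. We may therefore define
\[
\zeta=\min\{\xi\ge1/2:\Phi(\xi)\le10L\},
\]
and we have $1/2\le\zeta<2b$.

\begin{lemma}\label{lem:separated}
The typical agents are $(O(b^2/\zeta),\,25L/b)$-clustered.
\end{lemma}
\begin{proof}
Take a maximal set $J$ of typical agents whose frequencies are pairwise at least $\zeta$ apart. Then $|J|\le b/\zeta+1\le3b/\zeta$, so $F=\bigcup_{j\in J}F_j$ has $O(b^2/\zeta)$ values.

For a typical agent $i$, choose $j\in J$ such that $\gamma=|\xi_i-\xi_j|<\zeta$. Subadditivity gives $\Phi(\gamma)\le10L$, so $\gamma<1/2$ by the choice of $\zeta$. All costs are at most $1$, and hence $\Phi(\gamma)=\gamma\,c_r\cdot h=\gamma S/2$. Thus $\gamma\le20L/S$, and
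\[
\sigma_i(y_i,F_j)=\frac1{\xi_j}\sum_ey_i(e)\|\xi_jc_i(e)\|\le\frac{4L+\gamma(S+4)}{b}\le\frac{25L}{b}.\qedhere
\]
\end{proof}

The second bound uses the fact that no plan is much larger than $h$ on any rank.

\begin{lemma}\label{lem:greedy}
The typical agents are $(\Ot(b\sqrt{\Lambda\zeta}),\,11L/b)$-clustered.
\end{lemma}
\begin{proof}
Let $q(e)$ be the multiple of $1/\zeta$ nearest to $c_r(e)$, rounding ties down. The function $q$ is nonincreasing and takes at most $\zeta+2\le5\zeta$ values, all in $[0,2]$. By~\eqref{eq:close} and $\zeta<2b$, every typical agent satisfies
\[
\sum_eh(e)\,|c_i(e)-q(e)|\le\frac{\Phi(\zeta)}{\zeta}+\frac{3200}{b}\le\frac{11L}{\zeta}.
\]

We first bound the deviations of all typical agents simultaneously. Let $E(e)$ be the maximum of $|c_i(e)-q(e)|$ over them, and let $[e_1,e_2]$ be a maximal interval of ranks on which $q$ is constant. Since $c_i$ is nonincreasing, a deviation above $q$ at $e\in[e_1,e_2]$ is at least as large throughout $[e_1,e]$. Similarly, a deviation below $q$ is at least as large throughout $[e,e_2]$. The vector $h$ is constant, so
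\[
h(e)E(e)\le\frac{11L/\zeta}{\min\{e-e_1+1,\ e_2-e+1\}}.
\]
Summing over each interval, and then over the at most $5\zeta$ intervals, gives $h\cdot E=\Ot(1)$.

Put $\eta=\min\{1,\sqrt{\zeta/\Lambda}/b\}$. Let $F_0$ consist of the points $g+j\eta d/2$, where $g$ is a value of $q$, $d\in\{2,1,\frac12,\dots,2^{-\ell}\}$, and $j$ is an integer with $|j|\le2/\eta$. Then $|F_0|=\Ot(\zeta/\eta)=\Ot(b\sqrt{\Lambda\zeta})$. For every typical agent,
\[
\dist(c_i(e),F_0)\le a_0(e):=\eta\,(E(e)+2^{-\ell}),\qquad\text{and}\qquad h\cdot a_0=\Ot(\eta).
\]

We now add values greedily. For a set $F$, let $a_F(e)=\min\{a_0(e),\dist(p(e),F)\}$, with $a_\emptyset=a_0$. Start with $F=\emptyset$. While some typical agent has $y_i\cdot a_F>10L/b$, add $F_i$ to $F$. Afterwards,
\[
y_i\cdot a_F\le\sum_ey_i(e)\,|c_i(e)-p(e)|+\sigma_i(y_i,F_i)\le5L/b.
\]
No coordinate of $a_F$ increases, and $y_i\le4\Lambda h$. Hence the addition lowers $h\cdot a_F$ by at least $5L/(4b\Lambda)$. The process thus stops after $\Ot(\eta b\Lambda)\le\Ot(\sqrt{\Lambda\zeta})$ additions of $O(b)$ values each. At that point, every typical agent has
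\[
\sigma_i(y_i,F_0\cup F)\le\sum_ey_i(e)\,|c_i(e)-p(e)|+y_i\cdot a_F\le11L/b.\qedhere
\]
\end{proof}

We can now combine the three ways of advancing a class.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
First let $\varepsilon=0$. We claim that at least half of any class $(S,\Lambda,b)$ can advance with loss $\Ot(n^{1/4})$. Let $t$ be its number of agents, and recall that $t\Lambda\le n$.

If $S<100$, then $b=1$, and the class is $(1,104)$-clustered with $F=\{0\}$. Lemma~\ref{lem:clustered} gives loss $\Ot(1)$. If $S\ge100$, Lemma~\ref{lem:release} with $x_i=y_i$ and $d_i=0$ shrinks the class with loss at most $1+2t/b$. This is $O(1)$ when $b>m/2$. For $b\le m/2$, Lemma~\ref{lem:trade} either gives loss at most $1$ or provides $t/2$ typical agents. In the latter case, we can apply Lemma~\ref{lem:clustered} to them, using either Lemma~\ref{lem:separated} or Lemma~\ref{lem:greedy}. The best of the three options has loss
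\begin{equation}\label{eq:three}
\Ot\left(1+\min\left\{\frac tb,\ \frac b\zeta,\ \sqrt{\Lambda\zeta}\right\}\right).
\end{equation}
Since
\[
\frac tb\cdot\frac b\zeta\cdot\Big(\sqrt{\Lambda\zeta}\Big)^2=t\Lambda\le n,
\]
the minimum in~\eqref{eq:three} is at most $n^{1/4}$. This proves the claim.

Apply the claim repeatedly to a largest class. Give each active agent a potential equal to $\ell$ minus the number of her advances so far, which lies in $[1,\ell]$. Each step advances at least a $1/(2\ell^3)$ fraction of the active agents, and so it lowers the sum of their potentials by at least a $1/(2\ell^4)$ fraction. All agents therefore finish within $O(\ell^5)$ steps, and the losses sum to $\Ot(n^{1/4})$. The initial total is $|N'|Tu$, and the final total is the sum of the held patterns. This proves the proposition for $\varepsilon=0$.

For $\varepsilon>0$, it remains to obtain total loss $\Ot(1/\varepsilon)$. If a class has $b<4\ell/\varepsilon$, the argument above advances half of it with loss $\Ot(1/\varepsilon)$, because $b/\zeta\le2b$. If $b\ge4\ell/\varepsilon$, then $S\ge100$. We raise each budget in the class by $2/b$ and apply Lemma~\ref{lem:release} with $x_i=y_i$ and $d_i=-2/b$. The class shrinks with loss at most $1$, and the new plans and budgets again satisfy~\eqref{eq:inv}. An agent shrinks fewer than $\ell$ times, so her budget is raised by at most $\varepsilon/2$ in total. The bound on the number of steps is unchanged. This completes the proofs of Proposition~\ref{prop:core} and Theorem~\ref{thm:main}.
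\end{proof}

\section{Conclusion and Future Directions}

We proved that $O(n^{1/4}\log^C m)$ disposals guarantee exact MMS for additive chores. If each agent tolerates an excess of $\varepsilon$ times her most costly chore, then $O(\varepsilon^{-1}\log^C m)$ disposals suffice.

We do not determine the optimal number of disposals, and we prove no lower bound. A first question is whether $\log m$ can be replaced by $\log n$. A second is whether the exponent can be lowered. Our analysis charges every absorber a slack of order $1/b$, even when she could exchange chores with almost no change in cost, so a finer treatment of such exchanges may help. It would also be interesting to find these allocations in polynomial time, and to prove the corresponding bound for copies of goods.

\section*{Declaration for the Use of AI}
This paper, including its proofs, was written by an AI model. It has not been independently refereed.

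\end{document}
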